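# Dictionary Based Robust PCA at Linear Rank and Linear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex demixing of a low-rank matrix from a component that is sparse in a known dictionary. For $m$ samples and rank $r$, Rambhatla, Li and Haupt guaranteed the recovery of $O(m/r)$ nonzero coefficients, and conjectured that a randomized analysis could do better. We show that, on a random support, the same program recovers a constant fraction of all coefficients for well-conditioned undercomplete dictionaries. It recovers order $km$ coefficients for overcomplete dictionaries with the restricted isometry property of order $k$. The required incoherence involves one logarithm, which we show is necessary. For random singular vectors, and $k$ proportional to the dictionary size, the rank may simultaneously be a constant fraction of the dimension. Both results improve the known guarantees even for the identity dictionary. We also strengthen the guarantee for arbitrary supports.

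## 1. Introduction

Data often consist of several structured parts, of which only the sum is observed. We consider a matrix $Y\in\mathbb R^{n\times m}$ of the form

$$Y=X_0+RA_0, \tag{1}$$

where $X_0$ has rank $r\ge1$, the dictionary $R\in\mathbb R^{n\times d}$ is known and has unit columns, and $A_0\in\mathbb R^{d\times m}$ has $s$ nonzero entries. We ask how large $r$ and $s$ can be if a convex program is to return both components.

Two special cases are classical. Without $X_0$, eq. (1) is sparse recovery [3, 4]. With $R=I$ it is Robust PCA [5, 6, 7]. For $n\times n$ matrices of coherence $\mu_0$, Candès, Li, Ma and Wright [6] correct a constant fraction of random errors up to rank of order $n/(\mu_0\log^2n)$. For random singular vectors, the preprint [8] states a bound of order $n/\log n$. The optimal logarithmic factor was recently obtained for matrix completion [9, 10], where the locations of the unreliable entries are known.

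The closest work is that of Rambhatla, Li and Haupt [1], extended in [2]. Their theorem covers *thin* and *fat* dictionaries, but requires $s\le m/(2r)$. It builds on Mardani, Mateos and Giannakis [11], whose conditions are limited by the mutual coherence of $R$. Chen and Wang [12] later gave a deterministic condition whose explicit form allows $O(\sqrt{m/r})$ nonzeros per row and column.

We make three contributions.

- For supports spread over rows and columns, we raise the sparsity from order $m/r$ to order $dm/r$ in the thin case. In the fat case we gain a factor $\min(k,n/r)$, where $k$ is the order of the restricted isometry property (RIP).
- For random supports we reach order $dm$ and $km$, respectively, which confirms the conjecture of [1]. For $R=I$ this replaces the $\log^2n$ of [6] by the optimal $\log n$.
- For random singular vectors we remove the logarithm. To our knowledge, this is the first guarantee for this program with both linear rank and linear sparsity, even for $R=I$.

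These regimes matter in traffic anomaly detection [11] and hyperspectral target localization [2]. There every sample may contain a few dictionary elements, whereas $s\le m/(2r)$ forces at least half of the samples to contain none.

Section 2 sets up the problem, and Section 3 states and proves the main result. Section 4 examines the phase transitions and gives matching examples of failure. Section 5 lists what remains open.

## 2. Problem Formulation

We analyze the program of [1, 11],

$$\underset{X,A}{\text{minimize}}\ \ \|X\|_*+\lambda\|A\|_1\quad\text{s.t.}\quad Y=X+RA. \tag{2}$$

We say that it *recovers* $\{X_0,A_0\}$ if this pair is its unique solution. We assume that, for some $0<F_L\le F_U$,

$$F_L\|v\|^2\le\|Rv\|^2\le F_U\|v\|^2\quad\text{for all $k$-sparse }v\in\mathbb R^d. \tag{3}$$

In the *thin* case, $d\le n$, we take $k=d$, so eq. (3) is the frame condition. In the *fat* case, $d>n$, we have $1\le k\le n$, and the RIP with constant $\delta$ corresponds to $F_L=1-\delta$, $F_U=1+\delta$. Let $\kappa:=F_U/F_L$. Unit columns give $F_L\le1\le F_U$.

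Here $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, a prime denotes transposition, and $\circ$ is the entrywise product. Lipschitz constants and norms of maps between matrix spaces refer to the Frobenius norm.

Let $X_0=U\Sigma V'$ be a compact singular value decomposition, with $P_U=UU'$ and $P_V=VV'$. The space $\Phi:=\{UW_1'+W_2V'\}$ has the projections

$$\mathcal P_\Phi(G)=P_UG+GP_V-P_UGP_V,\qquad \mathcal P_{\Phi^\perp}(G)=(I-P_U)G(I-P_V).$$

Let $\Omega$ be the support of $A_0$. For $\Lambda\subset[d]\times[m]$, the operator $\mathcal P_\Lambda$ keeps the entries in $\Lambda$, and $\mathcal P_{\Lambda^\perp}$ keeps the others. We write $\Lambda_j:=\{i:(i,j)\in\Lambda\}$, and $R_S$ for the columns of $R$ indexed by $S$.

With $E:=R'UV'$, we use three of the incoherence measures of [1]:

$$\gamma_{UR}:=\max_i\|P_URe_i\|^2,\qquad \gamma_V:=\max_j\|P_Ve_j\|^2,\qquad \xi:=\|E\|_\infty\le\sqrt{\gamma_{UR}\gamma_V}.$$

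## 3. Main Result

We treat three settings, in increasing order of randomness. Each covers thin and fat dictionaries.

**Definition D.1.** Let $K$ be any number with $K\ge\kappa d/k$. Set $\beta:=0$ in the thin case and $\beta:=3\sqrt{\kappa/k}$ in the fat case. Further, let

$$N:=d+m,\quad M:=m+\min(n,d),\quad \bar n:=\max(n,m),\quad \underline n:=\min(n,m).$$

**Definition D.2.** The matrix $A_0$ has a *random support of density* $\rho>0$ if each entry lies in $\Omega$ independently with probability $\rho$, and $\mathrm{sign}(A_0)=\mathcal P_\Omega(Q)$ for an arbitrary fixed $Q\in\{\pm1\}^{d\times m}$. The magnitudes are unrestricted. We put $L:=\log(1/(K\rho))$.

**Assumption A.1.** The matrix $A_0\ne0$ has at most $a$ nonzeros per column and $b$ per row. With $w:=\min(s,ab)$ in the thin case and $w:=s$ in the fat case,

$$\beta\sqrt a+\sqrt{a\gamma_{UR}/F_L}+\sqrt{(b+\beta^2s)\gamma_V}+\sqrt{w\gamma_{UR}\gamma_V/F_L}<\tfrac14 .$$

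**Assumption A.2.** The matrix $X_0$ is fixed, $A_0$ has a random support of density $\rho\le c_0/K$, and

$$\frac{\gamma_{UR}+\gamma_V}{F_L}+\beta^2\le\frac{c_0L}{\log N}.$$

**Assumption A.3.** The matrix $A_0$ has a random support of density $\rho\le c$, and $r\le c\,\underline n$. The matrices $U$ and $V$ are Haar, i.e., uniform among matrices with orthonormal columns, and $U,V,\Omega$ are independent. The nonzero singular values are unrestricted.

**Theorem 1.** *There are an absolute constant $c_0>0$ and a constant $c>0$ depending only on $K$ such that the following hold for every dictionary obeying eq. (3).*

- *Under A.1, eq. (2) recovers $\{X_0,A_0\}$ for every $\lambda$ in the nonempty interval $\big(2\xi,\ \tfrac12\sqrt{F_L/w}\big)$.*
- *Under A.2, for each $\lambda>0$ with $4\xi\le\lambda\le\tfrac1{25}\sqrt{F_LL/M}$, eq. (2) recovers $\{X_0,A_0\}$ with probability at least $1-N^{-10}-e^{-M}$.*
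- *Under A.3, eq. (2) with $\lambda=1/\sqrt{\bar n}$ recovers $\{X_0,A_0\}$ with probability at least $1-6Ne^{-c\underline n}$.*

To compare orders, let $\kappa=O(1)$, $\gamma_{UR}=O(r/n)$ and $\gamma_V=O(r/m)$, with $r$ at most a small multiple of $\underline n$. The admissible sparsities are as follows.

| Result | Thin | Fat | Further requirements include |
|---|---|---|---|
| [1, 2] | $m/r$ | $m/r$ | $\xi\lesssim s^{-1/2}$, and $(\kappa-1)\min(s,k)<1$ |
| A.1 | $dm/r$ | $\min(k,n/r)\,m/r$ | row and column counts as in A.1 |
| A.2 | $dm$ | $km$ | $r\lesssim\underline n/\log N$, $\xi\lesssim M^{-1/2}$, and $k\gtrsim\log N$ if fat |
| A.3 | $dm$ | $dm$ | $k\gtrsim d$; the rank may be of order $\underline n$ |

The restriction on $\kappa$ in the first row follows from the requirement $0<C<1$ in [1]. Theorem 1 allows any fixed frame bounds and any fixed $\delta<1$.

For $R=I$, A.1 has the order already found in [7], while the other two parts are new. The coherence $\mu_0$ of [6] satisfies $\gamma_{UR}\le\mu_0r/n$, $\gamma_V\le\mu_0r/m$ and $\xi^2\le\mu_0r/(nm)$. Hence A.2 gives recovery from a small constant fraction of errors, with the usual $\lambda=1/\sqrt{\bar n}$, whenever

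$$r\lesssim\frac{\underline n}{\mu_0\log\bar n}.$$

### 3.1. Proof

We construct a dual certificate as the solution of a fixed-point equation. In the random settings, this solution is an odd Lipschitz function of Gaussian variables. It therefore has mean zero and concentrates, which controls both its entries and its spectral norm.

The optimality conditions are a variant of Lemma 2 in [11].

**Lemma 2.** *Let $\Lambda\supset\Omega$ and $\Gamma\in\mathbb R^{n\times m}$ satisfy:*

- *C0: $\mathcal P_{\Phi^\perp}(RH)\ne0$ for every nonzero $H$ supported on $\Lambda$;*
- *C1: $\mathcal P_\Phi(\Gamma)=UV'$;*
- *C2: $\mathcal P_\Omega(R'\Gamma)=\lambda\,\mathrm{sign}(A_0)$;*
- *C3: $\|\mathcal P_{\Phi^\perp}(\Gamma)\|<1$;*
- *C4: $\|R'\Gamma\|_\infty\le\lambda$ and $\|\mathcal P_{\Lambda^\perp}(R'\Gamma)\|_\infty<\lambda$.*

*Then eq. (2) recovers $\{X_0,A_0\}$.*

*Proof.* A feasible pair has the form $\{X_0-RH,A_0+H\}$. By the subgradient inequalities, its objective exceeds that of $\{X_0,A_0\}$ by at least

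$$-\langle UV',RH\rangle+\|\mathcal P_{\Phi^\perp}(RH)\|_*+\lambda\langle\mathrm{sign}(A_0),H\rangle+\lambda\|\mathcal P_{\Omega^\perp}(H)\|_1 .$$

By C1 and C2, this is at least

$$\big(1-\|\mathcal P_{\Phi^\perp}(\Gamma)\|\big)\|\mathcal P_{\Phi^\perp}(RH)\|_*+\sum_{(i,j)\notin\Omega}\big(\lambda-|(R'\Gamma)_{ij}|\big)|H_{ij}|.$$

By C3 and C4, all terms are nonnegative. They all vanish only if $H$ is supported on $\Lambda$ and $\mathcal P_{\Phi^\perp}(RH)=0$. Then $H=0$ by C0. ∎

Let $\mathcal M(G):=R'\mathcal P_\Phi(G)$. Condition C0 holds whenever

$$\beta^2\max_j|\Lambda_j|\le1\quad\text{and}\quad\|\mathcal P_\Lambda\mathcal M\|\le\tfrac12\sqrt{F_L}. \tag{4}$$

Indeed, then $|\Lambda_j|\le k$. For $H$ supported on $\Lambda$ we get $\|RH\|_F\ge\sqrt{F_L}\|H\|_F$, whereas $\|\mathcal P_\Phi(RH)\|_F\le\frac12\sqrt{F_L}\|H\|_F$.

Next we need a substitute for the dual frame of a fat dictionary. The existence of interpolating vectors is due to Candès and Tao [3], and the block decomposition below comes from [4]. We also need the vectors to depend on the data in a Lipschitz way.

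**Lemma 3.** *Let $S\subset[d]$ with $\beta^2|S|\le1$, and let $\tau\ge0$. There is an odd $F_L^{-1/2}$-Lipschitz map $\psi:\mathbb R^d\to\mathrm{range}(R)$ such that, whenever $\beta\|h\|\le\tau$, the vector $g=\psi(h)$ satisfies*

$$(R'g-h)_S=0,\qquad\|R'g-h\|_\infty\le\tau. \tag{5}$$

*Proof.* In the thin case take $\psi(h)=R(R'R)^{-1}h$. In the fat case with $\tau=0$ take $\psi=0$. Otherwise let $\ell=\lceil k/2\rceil$, so that $|S|+\ell\le k$ and $(1+\sqrt\kappa)/\sqrt\ell<\beta$.

Given $x\in\mathbb R^d$, split $S^c$ into blocks $T_1,T_2,\dots$ of size $\ell$, the last possibly smaller, in order of decreasing $|x_i|$. Then

$$\sum_{j\ge2}\|x_{T_j}\|\le\frac{\|x_{S^c}\|_1}{\sqrt\ell},\qquad \sqrt{F_L}\,\|x_{S\cup T_1}\|\le\|Rx\|+\sqrt{F_U}\sum_{j\ge2}\|x_{T_j}\|.$$

Hence $\|x\|\le F_L^{-1/2}\|Rx\|+\beta\|x_{S^c}\|_1$. If $\beta\|h\|\le\tau$, it follows that

$$\langle h,x\rangle\le F_L^{-1/2}\|h\|\,\|Rx\|+\tau\|x_{S^c}\|_1\quad\text{for all }x.$$

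The right side is the support function of the compact convex set

$$\{R'g-y:\ \|g\|\le F_L^{-1/2}\|h\|,\ y_S=0,\ \|y\|_\infty\le\tau\},$$

so this set contains $h$. Define $\psi(h)$ as the least-norm solution of eq. (5). It is odd in $h$, and $\|\psi(h)\|\le F_L^{-1/2}\|h\|$.

Fewer than $\ell$ coordinates of $R'\psi(h)-h$ have modulus $\tau$. Otherwise, restricting to $\ell$ of them would give

$$\tau\sqrt\ell\le\sqrt{F_U}\|\psi(h)\|+\|h\|\le(1+\sqrt\kappa)\tau/\beta<\tau\sqrt\ell .$$

Let $J$ consist of these coordinates and $S$, so $|J|\le k$. The Karush–Kuhn–Tucker conditions give

$$\psi(h)=R_J(R_J'R_J)^{-1}(h_J+\tau\varepsilon),$$

where $\varepsilon$ is zero on $S$ and $\pm1$ on $J\setminus S$. (The expression is zero if $J$ is empty.)

Fix $(J,\varepsilon)$. The $h$ for which this expression is feasible, with multipliers of the required signs, form a closed convex subset of the ball $\{\beta\|h\|\le\tau\}$. There $\psi$ is affine, with linear part of norm at most $F_L^{-1/2}$. Finitely many such sets cover the ball, and so cover each segment in it by closed intervals. Thus $\psi$ is $F_L^{-1/2}$-Lipschitz on the ball. Composing with the projection onto the ball extends it to $\mathbb R^d$. ∎

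Given $\Lambda$ and tolerances $\tau_j$, let $\Psi$ apply Lemma 3 to column $j$, with $S=\Lambda_j$ and $\tau=\tau_j$. Then $\Psi$ is odd and $F_L^{-1/2}$-Lipschitz. Our certificates have the form

$$\Gamma=UV'+\mathcal P_{\Phi^\perp}(G),\qquad G=\Psi(H).$$

Condition C1 is automatic, and C3 holds if $\|G\|<1$. If $\beta\|He_j\|\le\tau_j$ for all $j$, then $D:=R'G-H$ satisfies

$$R'\Gamma=E+H+D-\mathcal M(G),\qquad\mathcal P_\Lambda(D)=0,\qquad|D_{ij}|\le\tau_j. \tag{6}$$

#### Recovery under A.1

The interval for $\lambda$ is nonempty because $\xi\le\sqrt{\gamma_{UR}\gamma_V}<\frac14\sqrt{F_L/w}$. Take $\Lambda=\Omega$ and $\tau_j=2\lambda\beta\sqrt{|\Omega_j|}$. Lemma 3 applies since $\beta^2a<1$.

Consider the cube of matrices $H$ supported on $\Omega$ with $\|H\|_\infty\le2\lambda$. On this cube eq. (6) holds, and

$$\|Ge_j\|\le2\lambda\sqrt{a/F_L},\qquad\|e_i'R'G\|\le2\lambda\sqrt{b+\beta^2s},\qquad\|G\|\le2\lambda\sqrt{w/F_L}<1 .$$

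The last bound follows from $\|G\|_F\le F_L^{-1/2}\|H\|_F$. In the thin case we also use $\|G\|\le F_L^{-1/2}\|H\|$ and Schur's bound $\|H\|\le2\lambda\sqrt{ab}$.

The formula for $\mathcal P_\Phi$ gives

$$|\mathcal M(G)_{ij}|\le\sqrt{\gamma_{UR}}\,\|Ge_j\|+\sqrt{\gamma_V}\,\|e_i'R'G\|+\sqrt{\gamma_{UR}\gamma_V}\,\|G\|.$$

So A.1 yields $\|\mathcal M(G)\|_\infty+\|D\|_\infty<\lambda/2$.

Let $B$ be supported on $\Omega$, with $\|B\|_\infty\le3\lambda/2$. The continuous map $H\mapsto B+\mathcal P_\Omega\mathcal M(\Psi(H))$ sends the cube into itself, and has a fixed point by Brouwer's theorem. At that point, $W:=\mathcal P_{\Phi^\perp}(G)$ obeys

$$\mathcal P_\Omega(R'W)=B,\qquad\|\mathcal P_{\Omega^\perp}(R'W)\|_\infty<\lambda/2 .$$

The choice $B=\lambda\,\mathrm{sign}(A_0)-\mathcal P_\Omega(E)$ gives C1–C4.

For C0, let $H_0$ be supported on $\Omega$ with $\mathcal P_{\Phi^\perp}(RH_0)=0$. Then $\langle B,H_0\rangle=\langle W,RH_0\rangle=0$ for every admissible $B$, so $H_0=0$. This proves the first part.

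#### Tools for random supports

Averaging $R_SR_S'$ over all $S$ of size $k$ gives $\|R\|^2\le F_Ud/k$. Together with D.1, this yields

$$\|R\|^2\le KF_L\le K,\qquad F_L\ge1/K,\qquad d\le Kn,\qquad\beta^2\max(n,d)\le9K. \tag{7}$$

Call a random matrix *$\sigma$-regular* if it is an odd $\sigma$-Lipschitz function of a standard Gaussian vector. Such a matrix $G$ has mean zero. Gaussian concentration [13, Prop. 5.34] gives, for fixed $F$ and $u>0$,

$$\Pr\{\langle F,G\rangle>u\}\le\exp\big(-u^2/(2\sigma^2\|F\|_F^2)\big). \tag{8}$$

The unit sphere of $\mathbb R^l$ has a $\frac14$-net of at most $9^l$ points [13, Lemma 5.2]. Moreover, $\|G\|$ is at most twice the maximum of $x'Gy$ over two such nets. Suppose that $G$ has $n_2$ columns, all in a fixed space of dimension $n_1$. Then for $\nu\ge n_1+n_2$,

$$\Pr\{\|G\|>6\sigma\sqrt\nu\}\le9^\nu e^{-9\nu/2}\le e^{-2\nu}. \tag{9}$$

We also use the matrix Chernoff bound [14, Thm. 1.1]. Let $Y_i$ be independent positive semidefinite matrices of dimension $l$, with $\|Y_i\|\le\gamma$ and $\|\sum_i\mathbb EY_i\|\le u_0\le u$. Then

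$$\Pr\Big\{\Big\|\sum_iY_i\Big\|\ge u\Big\}\le l\,(eu_0/u)^{u/\gamma}. \tag{10}$$

The next lemma passes regularity to the certificate. Gaussian concentration has been applied in a similar way to penalized least-squares fits [16].

**Lemma 4.** *Fix $\Psi$. Let $B$ be $\sigma$-regular, and let $\mathcal N$ be a fixed odd $\frac12\sqrt{F_L}$-Lipschitz map. Then*

$$G=\Psi\big(B+\mathcal N(G)\big)$$

*has a unique solution, which is $(2\sigma/\sqrt{F_L})$-regular.*

*Proof.* The right side is a $\frac12$-contraction in $G$, so there is a unique solution. Uniqueness makes it odd in $B$. Two solutions satisfy $\|G_1-G_2\|_F\le F_L^{-1/2}\|B_1-B_2\|_F+\frac12\|G_1-G_2\|_F$, which gives the Lipschitz bound. ∎

As in the sign derandomization of [6], we place $\Omega$ inside a larger random set. Let $q:=\sqrt{K\rho}=e^{-L/2}$, and let a standard Gaussian variable exceed $t$ with probability $q$. Draw $\Lambda$ by including entries independently with probability $q/K$. Independently, draw a standard Gaussian matrix $Z\in\mathbb R^{d\times m}$. Then

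$$\Omega:=\{(i,j)\in\Lambda:Z_{ij}>t\}$$

has the law in D.2.

Let $\phi(z):=\max(-1,\min(1,z/t))$, applied entrywise. It is odd and $1/t$-Lipschitz, and $\phi(Z)=1$ on $\Omega$. From now on, $\tau_j=\tau:=\lambda/4$.

#### Recovery under A.2

Put $\gamma:=\gamma_{UR}+\gamma_V$. Since $t^2\sim2\log(1/q)$ as $q\to0$, a small enough $c_0$ ensures that $t\ge2$, $t^2\ge L/2$ and $576eq\le e^{-L/4}$.

*Step 1: the set $\Lambda$.* We have $\mathcal M(G)_{ij}=\langle F_{ij},G\rangle$, where $F_{ij}:=\mathcal P_\Phi(Re_ie_j')$ and $\|F_{ij}\|_F^2\le\gamma$. The operator

$$\mathcal M^*\mathcal P_\Lambda\mathcal M=\sum_{(i,j)\in\Lambda}F_{ij}\langle F_{ij},\cdot\rangle$$

acts on the span of all the $F_{ij}$, which has dimension at most $N^2$. By eq. (7), its mean has norm at most $qF_L$. Also, $\beta^2|\Lambda_j|$ has mean at most $9q$. Thus eq. (10) and A.2 give

$$\Pr\{\|\mathcal P_\Lambda\mathcal M\|^2\ge F_L/4\}\le N^2(4eq)^{F_L/(4\gamma)}\le N^{2-1/(16c_0)},$$

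$$\Pr\{\beta^2\max_j|\Lambda_j|\ge1/64\}\le N(576eq)^{1/(64\beta^2)}\le N^{1-1/(256c_0)}.$$

The second event is empty in the thin case. Fix $\Lambda$ outside both events. Then eq. (4), and hence C0, holds.

*Step 2: a first certificate.* The matrix

$$B:=\mathcal P_\Lambda\big((\lambda Q-E)\circ\phi(Z)\big)$$

has entries bounded by $5\lambda/4$ and is $5\lambda/(4t)$-regular. Apply Lemma 4 with $\mathcal N=\mathcal P_\Lambda\mathcal M$. The solution $G$ is $\sigma$-regular with $\sigma=4\lambda/\sqrt{F_LL}$, and its columns lie in $\mathrm{range}(R)$. By eqs. (8) and (9),

$$\Pr\{\|\mathcal M(G)\|_\infty>\lambda/4\}\le2N^2e^{-F_LL/(512\gamma)}\le2N^{2-1/(512c_0)},$$

$$\Pr\{\|G\|>24/25\}\le e^{-2M}.$$

Outside these events, $H=B+\mathcal P_\Lambda\mathcal M(G)$ is supported on $\Lambda$ and has entries bounded by $2\lambda$. Hence $\beta\|He_j\|\le\tau$, and eq. (6) applies. The resulting $\Gamma(Z)$ satisfies C1 and C3, and

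$$R'\Gamma(Z)=(1-\phi(Z))\circ E+\lambda\,\phi(Z)\circ Q\ \text{ on }\Lambda,\qquad\|\mathcal P_{\Lambda^\perp}(R'\Gamma(Z))\|_\infty\le\tfrac34\lambda. \tag{11}$$

This gives C2. However, entries in $\Lambda$ at which $\phi(Z)$ is near $-1$ may violate C4.

*Step 3: averaging two certificates.* Since $t\ge2$, some subinterval of $(0,t)$ has the same Gaussian mass as $(-\infty,-t/2)$. Let $\pi$ exchange these two intervals in a measure-preserving way and fix all other points. Applied entrywise, it produces another standard Gaussian matrix $\pi(Z)$, to which Step 2 also applies. The entries of

$$\bar\phi:=\tfrac12\big(\phi(Z)+\phi(\pi(Z))\big)$$

lie in $[-\frac12,1]$ and equal $1$ on $\Omega$.

Take $\Gamma:=\frac12\big(\Gamma(Z)+\Gamma(\pi(Z))\big)$. It satisfies C1–C3, and eq. (11) with $\bar\phi$ in place of $\phi(Z)$. Since $(1-x)/4+|x|\le1$ on $[-\frac12,1]$, it also satisfies C4.

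For small $c_0$, the union bound over Step 1 and both uses of Step 2 is at most $N^{-10}+e^{-M}$. This proves the second part.

#### Recovery under A.3

At linear rank, a constant fraction of the entries of $E$ and $\mathcal M(G)$ may exceed $\lambda$. We cancel the excess by soft thresholding, using the fact that it is sparse in each row and column. This device comes from [8], where the correction is bounded through its Frobenius norm. We instead make the correction regular, so that eq. (9) bounds its spectral norm.

Let $\eta$ act as the identity on entries in $\Lambda$, and as $x\mapsto\mathrm{sign}(x)(|x|-\tau)_+$ on the others.

For $\alpha\in(0,1)$, call a subset of $[d]\times[m]$ *$\alpha$-light* if it has at most $\alpha n$ entries per column and $\alpha m$ per row. Let $\mathcal K_\alpha$ be the set of $d\times m$ matrices with squared column norms at most $\tau^2\alpha n/3$ and squared row norms at most $\tau^2\alpha m/3$. In such a matrix, the entries of modulus above $\tau$ form an $(\alpha/3)$-light set.

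**Lemma 5.** *Let $\Lambda$ be $(\alpha/3)$-light. Let $\mathcal B$ be a linear map into $\mathbb R^{d\times m}$ with $\|\mathcal P_\Delta\mathcal B\|\le\epsilon$ for all $\alpha$-light $\Delta$. Then some odd $\epsilon$-Lipschitz map equals $\eta(\mathcal Bx)$ whenever $\mathcal Bx\in\mathcal K_\alpha$.*

*Proof.* Let $\Pi$ be the projection onto the closed symmetric convex set $\{x:\mathcal Bx\in\mathcal K_\alpha\}$. It is odd and $1$-Lipschitz. Take the map $x\mapsto\eta(\mathcal B\Pi x)$. The difference of its values at $x$ and $y$ is supported on a union of three $(\alpha/3)$-light sets. It is also dominated entrywise, in modulus, by $\mathcal B(\Pi x-\Pi y)$. The claim follows. ∎

Define $\omega(\alpha):=\sqrt{20K\alpha(3+\log(eK/\alpha))}$, which tends to zero with $\alpha$.

**Lemma 6.** *Let $\tilde U$ be Haar, with $n$ rows and at most $\alpha n$ columns. With probability at least $1-e^{-\alpha n}$, every $H$ with $\alpha$-light support satisfies $\|\tilde U'RH\|_F\le\omega(\alpha)\|H\|_F$. If $\tilde V$ is Haar, with $m$ rows and at most $\alpha m$ columns, the same bound holds for $\|RH\tilde V\|_F$ with probability at least $1-e^{-\alpha m}$.*

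*Proof.* A uniform unit vector in $\mathbb R^{n_1}$ has inner product above $\epsilon$ with a fixed unit vector with probability at most $e^{-n_1\epsilon^2/2}$ [15, Lemma 2.2]. For a Haar $O\in\mathbb R^{n_1\times n_2}$ and a fixed $F\in\mathbb R^{n_1\times n_3}$, the nets above therefore give

$$\Pr\big\{\|O'F\|^2>20\|F\|^2(n_2+n_3+u)/n_1\big\}\le e^{-u}. \tag{12}$$

Since $d\le Kn$, at most $(eK/\alpha)^{\alpha n}$ sets $S\subset[d]$ have $|S|\le\alpha n$. Apply eq. (12) to each $F=R_S$, with $u=\alpha n(1+\log(eK/\alpha))$. A union bound gives $\|\tilde U'R_S\|\le\omega(\alpha)$ for all these sets. Summing over the columns of $H$ proves the first claim.

For the second, use $\|RH\tilde V\|_F^2\le K\|H\tilde V\|_F^2$ and argue row by row, with columns of the $m\times m$ identity in place of $R_S$. ∎

*Step 1: constants.* Fix $\alpha$ with $4\omega(\alpha)\le K^{-1/2}$ and $27K\alpha\le1$. Then choose $\alpha_0<\alpha$, and finally $c$, so small that for all $\rho\le c$,

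$$\zeta:=2\sqrt K\Big(\frac1t+\frac{3\omega(\alpha_0)}{\sqrt\alpha}\Big)\le\frac{\sqrt\alpha}{60K},\qquad q\le\frac{\alpha_0}{48e^2},\qquad c\le\frac{\alpha_0}{2880K}. \tag{13}$$

These choices depend only on $K$. Put $r_0:=\lfloor\alpha\bar n\rfloor$. Since $1\le r\le c\underline n$, we have $r_0\ge\alpha\bar n/2\ge16r$.

*Step 2: a larger space $\Phi_0$.* We embed $\Phi$ in a space within which $UV'$ is still random. Let $Z_1\in\mathbb R^{r_0\times r}$ be standard Gaussian, and let $O$ be its polar factor, which is Haar. Generate $U$ and $V$ from Haar matrices $U_0,V_0$ as follows, with $U_0,V_0,\Lambda,Z,Z_1$ independent.

- If $m\ge n$, let $U=U_0$ and $V=V_0O$, where $V_0$ has $r_0$ columns. Put $\mathcal E(T):=R'U_0T'V_0'$.
- If $m<n$, let $U=U_0O$ and $V=V_0$, where $U_0$ has $r_0$ columns. Put $\mathcal E(T):=R'U_0TV_0'$.

In both cases $(U,V,\Omega)$ has the law in A.3, and $E=\mathcal E(O)$. Define $\Phi_0\supset\Phi$ from $U_0,V_0$ as $\Phi$ was defined from $U,V$, and let $\mathcal M_0:=R'\mathcal P_{\Phi_0}$.

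Outside an event of probability $(N+3)e^{-c\underline n}$, the triple $(U_0,V_0,\Lambda)$ has the following properties.

- (a) $\|\mathcal P_\Delta\mathcal M_0\|\le2\omega(\alpha)\le\frac12\sqrt{F_L}$ for all $\alpha$-light $\Delta$.
- (b) $\|\mathcal P_\Delta\mathcal E\|\le\omega(\alpha_0)$ for all $\alpha_0$-light $\Delta$.
- (c) $\Lambda$ is $(\alpha_0/48)$-light.

Property (a) follows from Lemma 6 and $\|\mathcal M_0^*(H)\|_F\le\|U_0'RH\|_F+\|RHV_0\|_F$.

For (b), $\|\mathcal E^*(H)\|_F$ is at most $\|U_0'RH\|_F$ if $m\ge n$, and at most $\|RHV_0\|_F$ otherwise. In each case the Haar factor has only $r$ columns, so Lemma 6 applies with $\alpha_0$.

Property (c) follows from eqs. (10) and (13), since the column and row counts have means at most $qn$ and $qm$.

Fix such a triple. By (a), (c), eq. (7) and $\Phi\subset\Phi_0$, eq. (4) holds. Hence C0 holds and $\Psi$ is defined.

*Step 3: the fixed point.* Let $\hat O$ be the projection of $2Z_1/\sqrt{r_0}$ onto the unit ball of the spectral norm. This projection clips singular values at $1$. Therefore $\hat O=O$ whenever $\sigma_{\min}(Z_1)\ge\sqrt{r_0}/2$. The bound

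$$\Pr\{\sigma_{\min}(Z_1)<\sqrt{r_0}-\sqrt r-u\}\le2e^{-u^2/2}$$

of [13, Cor. 5.35] gives $\Pr\{\hat O\ne O\}\le2e^{-r_0/32}\le2e^{-c\underline n}$. Moreover, $\hat O$ is $(3\lambda/\sqrt\alpha)$-regular, because $2/\sqrt{r_0}\le3\lambda/\sqrt\alpha$.

Let $\mathcal N$ and $\mathcal N_0$ be the maps of Lemma 5 for $(\mathcal M_0,\alpha)$ and $(\mathcal E,\alpha_0)$, respectively. Set

$$B:=\lambda\mathcal P_\Lambda(Q\circ\phi(Z))-\mathcal N_0(\hat O),\qquad G=\Psi\big(B+\mathcal N(G)\big).$$

As a function of $(Z,Z_1)$, the matrix $B$ is $\lambda(1/t+3\omega(\alpha_0)/\sqrt\alpha)$-regular. By Lemma 4, $G$ is $\zeta\lambda$-regular. Thus $\mathcal M_0(G)$ is $\sqrt K\zeta\lambda$-regular.

Apply eq. (9) to $G$ with $\nu=2\bar n$. Apply it also to each column of $\mathcal M_0(G)$ with $\nu=2Kn$, and to each row with $\nu=2Km$. By eq. (13), $72K^2\zeta^2\lambda^2\le\alpha\lambda^2/50\le\tau^2\alpha/3$. So, outside an event of probability $(N+1)e^{-4\underline n}$,

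$$\|G\|\le6\sqrt2\,\zeta<1\qquad\text{and}\qquad\mathcal M_0(G)\in\mathcal K_\alpha .$$

*Step 4: verification.* Without conditioning, apply eq. (12) to $U$ and $V$ with $u=c\underline n$. Outside an event of probability $Ne^{-c\underline n}$, all $i$ and $j$ satisfy

$$\|e_i'E\|^2=\|U'Re_i\|^2\le60c\lambda^2m,\qquad\|Ee_j\|^2\le K\|V'e_j\|^2\le60Kc\lambda^2n .$$

Here we used $\underline n/n=\lambda^2m$ and $\underline n/m=\lambda^2n$. By eq. (13), $E\in\mathcal K_{\alpha_0}$.

On the intersection of all the good events, $G=\Psi(H)$ with

$$H=\lambda\mathcal P_\Lambda(Q\circ\phi(Z))-\eta(E)+\eta(\mathcal M_0(G)).$$

Each of the three terms lies in $\mathcal K_\alpha$, the first by (c). Hence

$$\beta^2\|He_j\|^2\le3\beta^2\tau^2\alpha n\le27K\alpha\tau^2\le\tau^2 .$$

Take $\Gamma:=UV'+\mathcal P_{\Phi_0^\perp}(G)$. Since $\Phi_0^\perp\subset\Phi^\perp$, conditions C1 and C3 hold. As in eq. (6),

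$$R'\Gamma=\lambda\mathcal P_\Lambda(Q\circ\phi(Z))+\big[E-\eta(E)\big]+\big[\eta(\mathcal M_0(G))-\mathcal M_0(G)\big]+D .$$

The last three terms vanish on $\Lambda$, and each has entries bounded by $\lambda/4$. This gives C2 and C4.

The failure probabilities sum to at most $(3N+6)e^{-c\underline n}\le6Ne^{-c\underline n}$. Theorem 1 follows. ∎

## 4. Phase Transitions

We report no new experiments. The simulations of [1] use Gaussian factors for $X_0$ and random signs for $A_0$, and show recovery far beyond the range of the theorem there. A product of independent Gaussian factors is orthogonally invariant on both sides, so its singular vectors can be taken as in A.3. Random signs are covered by conditioning on $Q$. For bounded $K$, Theorem 1 thus shows that the recovery region contains a rectangle of fixed size in the coordinates $(r/\underline n,\ s/(dm))$. No larger order is possible in either coordinate.

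The random-support results also hold for a uniformly drawn support of size exactly $s$, with $\rho=s/(dm)$ and at most twice the failure probability. Indeed, a certificate for $\Omega$ serves every subset of $\Omega$, and a binomial variable with integer mean $s$ is at least $s$ with probability at least $\frac12$.

For a fixed $X_0$, the conditions in the second part of Theorem 1 cannot be dropped. Let $u_h\in\mathbb R^n$ have its first $h$ entries equal to $h^{-1/2}$ and the rest zero.

**Proposition 7.** *Let $R=I$, $n=m=d$ and $K=1$. Let $A_0$ have positive signs on a random support of density $\rho\le\frac12$. In each case below, with the stated probability, eq. (2) fails to recover $\{X_0,A_0\}$ for every $\lambda\ge0$.*

1. *$\rho\ge n^{-1/2}$, $h=\lfloor\log n/(2L)\rfloor$ and $X_0=u_hu_n'$, with probability at least $1-e^{-\sqrt n}$.*
2. *$\rho n\ge2$, $h=\lfloor\sqrt{\rho n/2}\rfloor$ and $X_0=u_hu_h'$, with probability at least $1-e^{-\rho n/8}$.*

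*Proof.* In both cases $\|X_0\|_*=1$ and $\|X_0\|_1=1/\xi$. If $\lambda\le\xi$, the pair $\{0,Y\}$ costs no more than $\{X_0,A_0\}$. So let $\lambda>\xi$.

In the first case $\xi=(hn)^{-1/2}$ and $\rho^h\ge n^{-1/2}$. With probability at least $1-e^{-\sqrt n}$, some $\Omega_j$ contains $[h]$. Move $\epsilon u_he_j'$ from $A_0$ to $X_0$. For small $\epsilon>0$, the objective changes by $\epsilon(n^{-1/2}-\lambda\sqrt h)+O(\epsilon^2)<0$.

In the second case $\xi=1/h$. By the scalar Chernoff bound, $a:=|\Omega_1|\ge\rho n/2\ge h^2$ with the stated probability. Move $\epsilon\,\mathrm{sign}(A_0e_1)e_1'$ from $A_0$ to $X_0$. For small $\epsilon>0$, the objective changes by at most $\epsilon(\sqrt a-\lambda a)<0$. ∎

The first example adapts the missed-row argument from matrix completion [17]. It has

$$\gamma_{UR}+\gamma_V\le\frac{8L}{\log n},\qquad\xi^2\le\frac{4L}{n\log n}.$$

Its range for $\lambda$ in Theorem 1 is therefore nonempty for large $n$. So the threshold $L/\log N$ in A.2 is optimal up to a constant, throughout $n^{-1/2}\le\rho\le c_0$.

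For fixed $\rho\le c_0$ and large $n$, the second example satisfies A.2 and has $\xi=O(n^{-1/2})$. So the order of the bound on $\xi$ is optimal at constant density.

## 5. Conclusions

The program in eq. (2) tolerates order $km$ randomly placed coefficients, with $k=d$ for frames, in place of the $O(m/r)$ guaranteed in [1]. A fixed low-rank component costs one logarithm in the incoherence, and this cost is necessary. For random singular vectors and bounded $\kappa d/k$, both rank and sparsity may be linear.

Our constants are conservative and do not locate the empirical phase boundary. We have not shown optimality of the dependence on $\kappa$, of the bound on $\xi$ as $\rho\to0$, or of A.1 for fat dictionaries. Extending the linear-rank guarantee to unbounded $d/k$ is also left open.
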